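\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newcommand{\EX}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Efficiency of Greedy Crowdsourcing with Few Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platforms for skilled crowd work would like to sort pending work into a few priority classes and let customers compete freely within each class. We determine how much capacity this costs in a large crowd of inflexible agents serving flexible steps, with Poisson-like fluctuations and worst-case contention. Let tasks have depth at most $K$ and let steps need at most $d$ skills. The Prioritized Greedy algorithm, which uses one class per depth and was reported to approach full capacity, guarantees exactly the fraction $1/d$. More generally, we find the exact guarantee of every scheme in which the class of a step depends only on its depth and on a lottery held when its task arrives, and never improves along the task. We then construct the best such scheme with $P$ classes. It obeys a square-root law: its guarantee tends to $1-e^{-x^2/2}$ when $P/\sqrt{Kd}\to x$ and $d/K\to0$. For single-step tasks the guarantee is $1-(1-1/d)^P$, and this cannot be improved by tailoring the lottery to each task type without knowing the arrival rates. By contrast, two dynamic classes, with on-time steps served ahead of delayed ones, sustain every fraction of capacity below one.
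\end{abstract}

\section{Introduction}
\label{sec:intro}

Specialized work on a crowdsourcing platform proceeds in stages. A step of a task may need several skills at once, and it cannot begin until the preceding step is done. A central scheduler can handle these constraints, but platforms prefer a lighter role in which customers claim agents for themselves.

Chatterjee, Borokhovich, Varshney, and Vishwanath \cite{CBVV}, building on \cite{CVV}, proposed such a design. In their \emph{Prioritized Greedy} algorithm the platform tags each step with its depth in the precedence tree. Steps of smaller depth choose first, and contention among steps of equal depth may be resolved arbitrarily. Theorem~4 of \cite{CBVV} states that this approaches full capacity in a large crowd whose skills are in nearly equal supply.

The depth tags are the platform's only instrument in this design, so it is natural to ask what they buy. How much capacity can a platform guarantee with a given number of priority classes, and is depth the right way to assign them? We find that arbitrary contention has a cost that does not vanish in large crowds, so the cited theorem fails for some contention rules. We also find that a lottery makes much better use of the classes than depth alone.

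Greedy allocation without priorities is well studied. Maximal matchings attain half the capacity of a switch \cite{DaiP}, and maximal schedules in a wireless network attain the reciprocal of its interference degree \cite{Chaporkar}. These results concern pairwise conflicts, whereas steps share pools of skill-hours in unequal amounts. In packet networks with routes of at most $K$ hops, every greedy protocol is stable up to load $1/(K+1)$ \cite{Lotker}.

The opposite extreme is also understood when each step uses one resource. Stability is restored by one priority class per hop \cite{JiJS} or per route \cite{Bradley}. Li and Negi \cite{LiNegi} optimize link priorities using the arrival rates, and raise the trade-off between throughput and the number of priority levels as a question for their wireless model. We know of no earlier exact solution of this trade-off for tasks with precedence constraints, even with one skill per step.

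Here we give one for large crowds with inflexible agents and flexible steps, in the worst case over systems and contention rules. We consider static taggings that depend on depth and on a lottery, and never raise the priority of a task as it advances. We compute the exact efficiency of each such tagging and then optimize over all of them. With depth $K$ and $d\le K$ skills per step, order $\sqrt{Kd}$ classes are necessary and sufficient for these taggings to guarantee half the capacity. We also show that one dynamic bit removes the loss, with no symmetry assumption on supplies.

Secs.~\ref{sec:model} and \ref{sec:notions} give the model and define efficiency. Sec.~\ref{sec:static} evaluates static taggings and Sec.~\ref{sec:optimal} optimizes them. Sec.~\ref{sec:aware} allows the tags of single-step tasks to depend on their types, and Sec.~\ref{sec:dynamic} treats dynamic classes. The theorems are proved in Appendix~\ref{sec:proofs}.

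\section{System Model}
\label{sec:model}

We use the model of \cite{CBVV} with inflexible agents and flexible steps. There are $S$ skills and $N$ types of tasks. A task of type $j$ is a rooted tree of steps. The root has depth $1$, and no step has depth more than $K$. Step $v$ needs $r_{j,v,s}$ hours of skill $s$, and this amount is positive for at least one and at most $d$ skills. Write $R_{j,s}=\sum_v r_{j,v,s}$ and $[n]=\{1,\dots,n\}$.

Allocation takes place at epochs $t=1,2,\dots$. At epoch $t$, $A_j(t)$ tasks of type $j$ arrive and $U_m(t)$ agents of type $m$ are present, each offering $h_{m,s}$ hours of skill $s$. Agents can be pooled, so a set of steps can be allocated if and only if its total need for each skill $s$ is at most
\[
Y_s(t)=\sum_m U_m(t)h_{m,s}.
\]
Steps are allocated whole, and unused hours are lost.

A root is \emph{available} from the epoch at which its task arrives. Any other step is available from the epoch after its parent is allocated. An available step that is not allocated is \emph{refused}, and it stays available. If a task arrives at epoch $a$, its steps of depth $k$ are \emph{due} at epoch $a+k-1$, the earliest time they could be allocated.

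Let $\lambda_j$, $\mu_m$ and $y_s$ be the means of $A_j(t)$, $U_m(t)$ and $Y_s(t)$, and let $y=\min_s y_s$. The \emph{load} is
\[
\rho=\max_s\frac1{y_s}\sum_j\lambda_jR_{j,s}.
\]

\begin{definition}
A \emph{crowd sequence} is a sequence of systems with $N\to\infty$ and fixed $K,d$ that satisfies the following.
\begin{enumerate}
\item[C1] All nonzero $r_{j,v,s}$ are at least a constant $\underline r>0$. All $R_{j,s}$ and $h_{m,s}$ are at most a constant $\bar r$.
\item[C2] $\min_j\lambda_j\to\infty$, $S\le N$, and $y=\Omega(N^c)$ for some $c>0$.
\item[C3] The variables $A_j(t)$ and $U_m(t)$ are mutually independent, their laws do not depend on $t$, and for all $\theta\ge0$,
\[
\EX e^{\theta A_j(t)}\le e^{\lambda_j(e^\theta-1)},\qquad
\EX e^{-\theta U_m(t)}\le e^{-\mu_m\theta+\mu_m\theta^2/2}.
\]
\end{enumerate}
\end{definition}

Conditions C1 and C2 are what we need from the crowd-scaling of \cite{CBVV}. The bounds in C3 hold for both the Poisson-dominated and the Gaussian-dominated variables considered there.

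\section{Notions of Efficiency}
\label{sec:notions}

A \emph{scheme} places each available step in one of $P$ classes and then runs Alg.~\ref{alg:greedy}. The order within a class is chosen by a \emph{contention rule}. This rule represents the customers. It is outside the platform's control and may depend on the whole history, including all tags drawn so far.

\begin{algorithm}[h]
\caption{Greedy Allocation by Classes}
\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{$p=1:P$}
\STATE The contention rule orders the available steps of class $p$
\STATE In that order, allocate each step that fits in the remaining hours
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $Q(t)$ be the number of unfinished tasks after epoch $t$. As in \cite{CBVV}, a system is \emph{stable} if $\limsup_t\EX Q(t)<\infty$ from every initial state.

\begin{definition}
Fix $K$, $d$ and $P$. A scheme \emph{sustains} $\alpha$ if every crowd sequence with $\rho\le\alpha$ has constants $N_0,c'>0$ with the following property. For $N\ge N_0$ and every contention rule, the system is stable, and from every initial state
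\[
\limsup_{t\to\infty}\Pr(\text{some step is refused at epoch }t)\le e^{-c'y}.
\]
The scheme \emph{fails} at $\alpha$ if there is a crowd sequence with $\rho\le\alpha$ in which every system is unstable under some contention rule.
\end{definition}

\begin{definition}
A scheme has \emph{efficiency} $\alpha^*$ if it sustains every $\alpha<\alpha^*$ and fails at every $\alpha\in(\alpha^*,1)$.
\end{definition}

No policy is stable when $\rho>1$, and Thm.~\ref{thm:dynamic} below stabilizes every fixed load below $1$ in a large crowd. Efficiency is therefore the guaranteed fraction of the capacity region.

\section{Efficiency of Static Classes}
\label{sec:static}

\subsection{Arbitrary Contention Loses Capacity}

Take $d\ge2$ skills, each with a constant integer supply $B$, and $d$ single-step types. Type $i$ needs one hour of skill $i$ and $\epsilon<1$ hours of every other skill. Given $\alpha\in(1/d,1)$, let each type have Poisson arrivals of rate $\lambda=\alpha B/(1+d\epsilon)$, with $\epsilon$ so small that $d\lambda>B$. The load is below $\alpha$.

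Let the type with the most available steps go first. Whenever at least $dB$ steps are available, that type exhausts its own skill, and no other step fits. Exactly $B$ steps leave. Above the level $dB$ the backlog is thus a random walk with drift $d\lambda-B>0$, which has a fixed positive chance of never falling below its starting point. From any state, the arrivals of one epoch reach that level with probability bounded away from zero. Hence the backlog grows linearly almost surely, even from an empty start.

To obtain crowd-scaling, split each type into $\lfloor\sqrt B\rfloor$ identical types that contend as a group, and take $\lfloor\sqrt B\rfloor$ disjoint copies of the system. Supplies are equal, so this contradicts \cite[Thm.~4]{CBVV} when contention is arbitrary. The proof given there credits each backlogged skill with nearly $\min_sY_s(t)$ hours of service per epoch. In this example a backlogged skill can receive only $\epsilon B$. The example says nothing against particular rules, such as the random order used in \cite{CVV}.

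\subsection{The Exact Efficiency of a Tagging}

\begin{definition}
A \emph{tagging} is a random nondecreasing map $\pi:[K]\to[P]$. Each task draws an independent copy of $\pi$ on arrival, and its steps of depth $k$ belong to class $\pi(k)$. The \emph{congestion index} of the tagging is
\begin{equation}
\label{eq:kappa}
\kappa=\max_{k\in[K],\,p\in[P]}\Big\{\Pr(\pi(k)<p)+d\sum_{i=1}^k\Pr\big(\pi(i)=\pi(k)=p\big)\Big\}.
\end{equation}
\end{definition}

Tasks present initially may carry any nondecreasing tags. Taking $p=P$ shows that $\kappa\ge1$.

\begin{theorem}
\label{thm:exact}
The efficiency of a tagging is exactly $1/\kappa$. In particular, greedy allocation with one class has efficiency $1/(Kd)$, and Prioritized Greedy, for which $\pi(k)=k$, has efficiency $1/d$.
\end{theorem}

To interpret \eqref{eq:kappa}, suppose that class $p$ can keep any given skill exhausted for $L$ epochs. A task can then be held for $L$ epochs by each skill it needs while in class $p$. The held tasks reach their step of depth $k$ in a batch. Together with the steady flow in the better classes, they bring up to $\rho\kappa L$ epochs' worth of work to one of its skills. Congestion can therefore reproduce itself when $\rho\kappa>1$.

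\section{Optimal Static Classes}
\label{sec:optimal}

Set $G_0(k)=0$, and for $p\ge1$ and $k\in[K]$ define
\begin{equation}
\label{eq:G}
G_p(k)=\min_{1\le\ell\le k}\frac1\ell\Bigg[\frac{1-G_{p-1}(k)}d+\sum_{i=k-\ell+1}^kG_{p-1}(i)\Bigg].
\end{equation}
These numbers depend only on $p$, $k$ and $d$, so Alg.~\ref{alg:lottery} needs no statistics of the crowd.

\begin{algorithm}[h]
\caption{Threshold Lottery}
\label{alg:lottery}
\begin{algorithmic}[1]
\STATE Each arriving task draws $X$ uniformly from $(0,G_P(K)]$
\STATE Its steps of depth $k$ receive class $\min\{p:X\le G_p(k)\}$
\STATE Run Alg.~\ref{alg:greedy} at each epoch
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:optimal}
Threshold Lottery is a tagging of efficiency $G_P(K)$, and no tagging with $P$ classes has greater efficiency. For single-step tasks, $G_P(1)=1-(1-1/d)^P$.
\end{theorem}

For example, let $K=3$ and $d=2$. One class guarantees $1/6$ of capacity. Three classes guarantee $1/2$ under Prioritized Greedy and $61/96$ under Threshold Lottery.

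The idea of a random initial rank that worsens along the route comes from the growing-rank protocol for packet routing \cite{MeyerV}. Thm.~\ref{thm:optimal} identifies the best way to use it when ranks are few and ties are adversarial. The next result shows how few ranks are needed.

\begin{theorem}
\label{thm:sqrt}
For all $K,d,P\ge1$,
\begin{equation}
\label{eq:bounds}
\Big(1-\frac1{d\lceil K/P\rceil}\Big)^P\le1-G_P(K)\le\exp\Big(-\frac P{8d\lceil8K/P\rceil}\Big).
\end{equation}
If $d/K\to0$ and $P/\sqrt{Kd}\to x\in(0,\infty)$, then $G_P(K)\to1-e^{-x^2/2}$.
\end{theorem}

For $d\ge2$, both bounds in \eqref{eq:bounds} have the form $\exp(-\Theta(P\min\{P,K\}/(Kd)))$. So for $d\ge2$ and $\epsilon\le1/2$, the least number of classes with which a tagging reaches efficiency $1-\epsilon$ is
\[
\Theta\Big(\sqrt{Kd\log(1/\epsilon)}+d\log(1/\epsilon)\Big),
\]
with absolute constants. Also, for $d\ge2$, $O(\sqrt K)$ classes match the guarantee that Prioritized Greedy obtains from $K$ classes.

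\section{Classes that Depend on the Task Type}
\label{sec:aware}

Threshold Lottery ignores what a task needs, and the example in Sec.~\ref{sec:static} relies on very unequal requirements. One might hope to gain by inspecting the requirements, or by making them uniform. For single-step tasks neither helps.

Let $K=1$. A \emph{type-aware tagging} sees the list of types, their requirements and the mean supplies, but not the arrival rates. It assigns each type a distribution on $[P]$. Each task draws its class on arrival, independently, from the distribution of its type.

\begin{theorem}
\label{thm:aware}
Let $K=1$ and $d\ge2$. Every type-aware tagging with $P$ classes fails at every $\alpha\in(1-(1-1/d)^P,1)$. This holds even among systems in which all requirements are $0$ or $1$ and all skills have the same constant supply.
\end{theorem}

The proof uses Ramsey's theorem to find skills on which the tagging is almost blind to types. It then cycles through wasteful maximal allocations on those skills, as in the local-pooling analysis of greedy scheduling \cite{JooLS}.

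\section{Dynamic Classes}
\label{sec:dynamic}

For $d\ge2$, none of the static schemes above has efficiency $1$. A platform that may change the class of a waiting step can do better with just two classes.

\begin{algorithm}[h]
\caption{On-Time First}
\begin{algorithmic}[1]
\STATE At epoch $t$, put the available steps that are due at $t$ in class $1$
\STATE Put all other available steps, including those of initial tasks, in class $2$
\STATE Run Alg.~\ref{alg:greedy}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:dynamic}
On-Time First has efficiency $1$ for every $K$ and $d$.
\end{theorem}

This scheme is a one-bit relative of the shortest-in-system protocol \cite{Andrews}. Delayed work cannot delay on-time work, so congestion cannot reproduce itself. The theorem delivers the guarantee sought in \cite[Thm.~4]{CBVV} for every contention rule and without balanced supplies. In the long run, no step at all is refused at a given epoch, except with probability $e^{-\Omega(N^c)}$.

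\section{Conclusion}

In a large crowd with pooled skills, free contention within priority classes has an exactly computable cost. Among taggings based on depth and a lottery that never raise a task's priority, the optimum is $G_P(K)$, and the number of classes needed grows as the square root of the depth. One bit recording whether a step is on time removes the cost.

We have not determined the optimum for static tags that may improve along a task, that use the arrival rates, or that use the task type when $K>1$. Inflexible steps, for which the choice of agent also matters, are outside our model.

\appendices
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:exact}: Stability}
\label{sec:stable}

Let $\rho\le\alpha$ and $\gamma=\alpha\kappa<1$, so that also $\rho<1$. We bound, on each sample path, the number of recent epochs at which a skill was exhausted. We then show that the error terms in this bound are small in a large crowd.

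For a nondecreasing $\phi:[K]\to[P]$, let $A_{j,\phi}(t)$ count the arrivals of type $j$ with tag $\phi$, and let $\lambda_{j,\phi}=\lambda_j\Pr(\pi=\phi)$. For $t\ge1$ put
\[
X_s(t)=\bar r+(y_s-Y_s(t))^++\sum_{j,\phi}R_{j,s}\big(A_{j,\phi}(t)-\lambda_{j,\phi}\big)^+,
\qquad \xi(t)=\max_s\frac{X_s(t)}{y_s}.
\]
Regard the initial tasks as arriving at epoch $0$. Let $\xi(0)$ be the maximum over $s$ of their remaining need for skill $s$ divided by $y_s$. Set $\xi(t)=0$ for $t<0$.

Call a skill \emph{$p$-tight} at epoch $t\ge1$ if fewer than $\bar r$ hours of it remain after classes $1,\dots,p$ are processed. A $p$-tight skill is $p'$-tight for all $p'\ge p$. If a step of class $p$ is refused, one of its skills is $p$-tight.

Fix an epoch $n$. For $\ell\ge1$ define
\[
W_\ell=\{n-\ell+1,\dots,n\},\qquad
\Xi(\ell)=\sum_{t\in W_\ell}\xi(t),\qquad
\sigma_p(\ell)=\max_s\big|\{t\in W_\ell:s\text{ is $p$-tight at }t\}\big|,
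\]
with $\sigma_0=0$. Let $\ell^+$ be the least integer greater than $\ell$ such that every step available during $W_\ell$ belongs to a task that arrived in $W_{\ell^+}$.

\begin{lemma}
\label{lem:count}
For all $\ell\ge1$ and $p\in[P]$,
\begin{align}
\ell^+&\le\ell+K+Kd\,\sigma_P(\ell^+),\label{eq:age}\\
\sigma_p(\ell)&\le\gamma\,\sigma_p(\ell^+)+Kd\,\sigma_{p-1}(\ell^+)+\Xi(\ell^+).\label{eq:count}
\end{align}
\end{lemma}

\begin{IEEEproof}
Inequality \eqref{eq:age} is clear if $\ell^+=\ell+1$. Otherwise some step available during $W_\ell$ belongs to a task that arrived at the first epoch of $W_{\ell^+}$. Consider the path from the root to this step. At each epoch of $W_{\ell^+}\setminus W_\ell$ other than $0$, a step on the path was available. It was allocated at no more than $K-1$ of these epochs. At each of the others, one of the at most $Kd$ skills on the path was $P$-tight. This gives \eqref{eq:age}.

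For \eqref{eq:count}, fix $s$ and let $T\subseteq W_\ell$ be the set of epochs at which $s$ is $p$-tight. Let $H$ be the number of hours of $s$ given to classes at most $p$ during $T$. Then
\begin{equation}
\label{eq:worklower}
H\ge y_s|T|-\sum_{t\in T}\big(\bar r+(y_s-Y_s(t))^+\big).
\end{equation}

Fix a type $j$, a step $v$ of depth $k$ that uses $s$, and a tag $\phi$ with $\phi(k)\le p$. Let $E_{j,v,\phi}\subseteq W_{\ell^+}$ be the set of arrival epochs $a\ge1$ of tasks with this type and tag whose step $v$ is allocated during $T$. For each such $a$, one of two things happens.
\begin{enumerate}
\item Step $v$ is allocated when due. Then $s$ is $p$-tight at $a+k-1$.
\item Some step on the path to $v$, including $v$ itself, is not allocated when due. The first such step, of depth $i$ say, is refused at $a+i-1$. One of its skills is then $\phi(i)$-tight.
\end{enumerate}
All these epochs lie in $W_{\ell^+}$. The first case accounts for at most $\sigma_p(\ell^+)$ values of $a$. In the second, each pair of a depth $i$ and a skill accounts for at most $\sigma_{\phi(i)}(\ell^+)$ values. If $\phi(k)=p$, the first case is already counted by the pair $(k,s)$. Since $\phi$ is nondecreasing,
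\[
|E_{j,v,\phi}|\le\Big(\mathbf1\{\phi(k)<p\}+d\,\big|\{i\le k:\phi(i)=\phi(k)=p\}\big|\Big)\sigma_p(\ell^+)+Kd\,\sigma_{p-1}(\ell^+).
\]
The coefficient of $\sigma_p(\ell^+)$ has mean at most $\kappa$ over $\phi$.

Apart from the initial tasks, $H$ is at most $\sum_{j,v,\phi}r_{j,v,s}\sum_{a\in E_{j,v,\phi}}A_{j,\phi}(a)$. Bounding each arrival count by its mean plus its excess gives
\begin{align*}
H\le{}&\rho y_s\big(\kappa\sigma_p(\ell^+)+Kd\,\sigma_{p-1}(\ell^+)\big)+y_s\xi(0)\mathbf1\{0\in W_{\ell^+}\}\\
&+\sum_{a\in W_{\ell^+},\,a\ge1}\ \sum_{j,\phi}R_{j,s}\big(A_{j,\phi}(a)-\lambda_{j,\phi}\big)^+.
\end{align*}
Combine this with \eqref{eq:worklower}, divide by $y_s$, and maximize over $s$.
\end{IEEEproof}

\begin{lemma}
\label{lem:boot}
There are $\eta\in(0,1)$ and $L_0$, depending only on $\gamma,K,d,P$, with the following property. Suppose that $L\ge L_0$ and $\Xi(\ell)\le\eta(\ell+L)$ for all $\ell\ge1$. Then $1^++L\le3(1+L)$. If moreover $L=L_0$, no step is refused at epoch $n$.
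\end{lemma}

\begin{IEEEproof}
Choose $\delta\in(0,1/2]$ such that $g=\frac{1-\delta}{1+\delta}-\gamma>0$. Set
\[
\epsilon_P=\frac\delta{2Kd},\qquad
\epsilon_{p-1}=\frac{g\epsilon_p}{2Kd},\qquad
\eta=\frac{g\epsilon_1}2,\qquad L_0=\frac K\delta.
\]
We prove by downward induction on $\ell$ that $\sigma_p(\ell)\le\epsilon_p(\ell+L)$ for all $p$. This holds for all large $\ell$ because $\sigma_p(\ell)\le n$.

Suppose it holds for all integers greater than $\ell$, and hence for $\ell^+$. By \eqref{eq:age} and $K\le\delta L$,
\begin{equation}
\label{eq:stretch}
\ell^++L\le\frac{1+\delta}{1-\delta}(\ell+L).
\end{equation}
Then \eqref{eq:count} gives
\[
\sigma_p(\ell)\le(\gamma\epsilon_p+Kd\epsilon_{p-1}+\eta)(\ell^++L)
\le(\gamma+g)\epsilon_p(\ell^++L)\le\epsilon_p(\ell+L),
\]
which completes the induction.

The first assertion follows from \eqref{eq:stretch} at $\ell=1$. If $L=L_0$, then $\sigma_P(1)\le(\delta+K)/(2Kd)<1$, so no skill is tight at epoch $n$.
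\end{IEEEproof}

\begin{lemma}
\label{lem:mgf}
Let $\theta=\eta/(8\bar r)$. For all large $N$ and all $t\ge1$, $\EX e^{\theta y\xi(t)}\le e^{\theta y\eta/4}$.
\end{lemma}

\begin{IEEEproof}
Fix $s$ and a set $F$ of pairs $(j,\phi)$ with $R_{j,s}>0$. Let $f_j=\Pr((j,\pi)\in F)$. Conditioning on the $A_j(t)$ and using C3,
\[
\EX\exp\Big(\theta\sum_FR_{j,s}A_{j,\phi}(t)\Big)
=\prod_j\EX\big(1+f_j(e^{\theta R_{j,s}}-1)\big)^{A_j(t)}
\le\exp\Big(\sum_j\lambda_jf_j(e^{\theta R_{j,s}}-1)\Big).
\]
Since $e^z-1-z\le z^2$ on $[0,1]$ and $\sum_j\lambda_jR_{j,s}\le y_s$, it follows that
\[
\EX\exp\Big(\theta\sum_FR_{j,s}\big(A_{j,\phi}(t)-\lambda_{j,\phi}\big)\Big)\le e^{\theta^2\bar ry_s}.
\]

The sum of positive parts in $X_s(t)$ is the maximum of these centered sums over $F$. The number of eligible pairs is at most $P^Ky_s/(\underline r\min_j\lambda_j)=o(y_s)$, uniformly in $s$. So there are only $e^{o(y_s)}$ sets $F$. Condition C3 also gives $\EX e^{\theta(y_s-Y_s(t))^+}\le2e^{\theta^2\bar ry_s/2}$. By independence,
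\[
\EX e^{\theta X_s(t)}\le\exp\big((\tfrac32\theta^2\bar r+o(1))y_s\big).
\]
Apply Jensen's inequality with the power $y/y_s\le1$, and sum over the $S=e^{o(y)}$ skills. The lemma follows because $\frac32\theta\bar r<\eta/4$.
\end{IEEEproof}

We now finish the proof. Let $Z_n=\max_{1\le\ell\le n}(\Xi(\ell)-\eta\ell/2)^+$. The $\xi(t)$ with $t\ge1$ are independent, so for large $N$ and all $z\ge0$,
\begin{equation}
\label{eq:tail}
\Pr(Z_n>z)\le\sum_{\ell\ge1}e^{-\theta y(z+\eta\ell/4)}\le2e^{-\theta y(z+\eta/4)}.
\end{equation}
Lem.~\ref{lem:boot} applies with $L=L_0+(Z_n+\xi(0))/\eta$. Every task unfinished after epoch $n$ arrived in $W_{1^+}$ and brought at least $\underline r$ hours of work. Hence
\[
Q(n)\le\frac{\sum_sy_s}{\underline r}\big(1^++\Xi(1^+)\big)\le\frac{6\sum_sy_s}{\underline r}(1+L).
\]
By \eqref{eq:tail}, the mean of the right side is bounded in $n$. This proves stability.

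If $n\ge2\xi(0)/\eta$ and $Z_n=0$, then Lem.~\ref{lem:boot} applies with $L=L_0$. For such $n$, the probability of a refusal is therefore at most $2e^{-\theta\eta y/4}$. None of these bounds depends on the contention rule, so the tagging sustains $\alpha$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:exact}: Instability}

Let $1/\kappa<\alpha<1$. We build a cycle of skills that are exhausted in turn for longer and longer periods. The underlying mechanism is that of the classical unstable networks of \cite{KumarS,RybkoS}.

\noindent\emph{The system:}
Let $(k,p)$ attain the maximum in \eqref{eq:kappa}, and let $D=kd$. Put
\[
q=\Pr(\pi(k)<p),\qquad a_u=\Pr\big(\pi(k-\lfloor u/d\rfloor)=\pi(k)=p\big)\quad(0\le u<D),
\]
so that $q+\sum_ua_u=\kappa$.

Index $D$ skills and $D$ types by the integers modulo $D$. Type $m$ is a chain of $k$ steps. For $0\le u<D$, it uses skill $m-u$ in step $k-\lfloor u/d\rfloor$. It needs one hour of skill $m$ and $\epsilon$ hours of each other skill. Different steps of one type thus use disjoint sets of $d$ skills.

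Each skill has constant integer supply $B$. Exactly $\lambda=\lfloor\alpha B/(1+D\epsilon)\rfloor$ tasks of each type arrive per epoch, so the load is at most $\alpha$. Since $\alpha\kappa>1$, we can fix $0<\epsilon\le(1-\alpha)/2$, $\beta>1$ and $\zeta>0$ such that, for all large $B$,
\begin{equation}
\label{eq:gain}
\lambda\Big(q+\sum_{u=0}^{D-1}a_u\beta^{-u}\Big)-\frac D\epsilon\ge(1+\zeta)B.
\end{equation}
Splitting each type into $\lfloor\sqrt B\rfloor$ identical types with nearly equal integer rates gives a crowd sequence as $B\to\infty$. We fix a large $B$ and continue to treat each group as one type.

\noindent\emph{The contention rule:}
Call a task \emph{marked} if its tag has $\pi(k)=p$. Divide time into phases $m=0,1,\dots$ of lengths $\ell_m=\lceil\ell\beta^m\rceil$, where $\ell$ will be large. In phase $m$, steps of marked tasks of type $m$ go first within class $p$. All other choices are arbitrary. Initially each type has $B(\ell_0+\dots+\ell_{D-1})$ marked tasks waiting at the last step, and there are no other tasks.

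Steps of classes less than $p$ are always allocated when due. Indeed, their ancestors also have classes less than $p$. So by induction on time the available ones are all due, and they need at most $\alpha B$ hours of each skill.

Class $p$ therefore finds at least $(1-\alpha)B\ge2\epsilon B$ hours of each skill. This has two consequences for the marked tasks of type $m$ at an epoch of phase $m$.
\begin{enumerate}
\item[(a)] At each depth $i<k$, either all their available steps are allocated or at least $2B$ are.
\item[(b)] At depth $k$, either all their available steps are allocated or less than one hour of skill $m$ remains after their turn.
\end{enumerate}
Call the epoch \emph{closed} if less than one hour of skill $m$ remains after their turn. At a closed epoch, at most $1/\epsilon$ class-$p$ steps of other types that use skill $m$ are allocated. At any epoch, at most $B/\epsilon$ are.

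For each type and tag, let $e(t)$ be the deviation of the number of arrivals in $[1,t]$ from its mean. By the strong law, $\sup_t|e(t)|/(t+\ell)\to0$ almost surely as $\ell\to\infty$. Also, phase $m$ ends by time $O(\ell_m)$. So there is an event $\mathcal E$ of probability at least $1/2$ on which, for every $m$, all such arrival counts over intervals within phases $0,\dots,m$ are within $o(\ell_m)$ of their means. Here and below, $o(\cdot)$ refers to $\ell\to\infty$ and is uniform in $m$.

We claim that for large $\ell$, on $\mathcal E$, all epochs of each phase after the first $2k$ are closed. For $m<D$ this follows from the initial stock, since at most $B$ tasks of a type finish per epoch. Let $m\ge D$ and assume the claim for earlier phases.

\noindent\emph{A large batch is present when phase $m$ starts:}
Let $1\le u<D$. Consider a task of type $m$ that arrives in phase $m-u$ and has $\pi(k-\lfloor u/d\rfloor)=\pi(k)=p$. Its steps using the skills $m-u,\dots,m$ all have class $p$.

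Suppose there is no $u'\in[u]$ for which its step using skill $m-u'$ is allocated during phase $m-u'$. Then, successively for $u'=u,u-1,\dots,1$, that step is still unallocated at the end of phase $m-u'$. So the task is unfinished when phase $m$ starts.

By the induction hypothesis, each $u'$ permits at most $(\ell_{m-u'}+2kB)/\epsilon$ exceptions in total. Hence the number $H_m$ of marked tasks of type $m$ present at the start of phase $m$ satisfies
\begin{align}
H_m&\ge\Big(\lambda\sum_{u=1}^{D-1}a_u\beta^{-u}-\frac D\epsilon\Big)\ell_m-o(\ell_m)\nonumber\\
&\ge\big((1+\zeta)B-\lambda(q+a_0)\big)\ell_m-o(\ell_m),\label{eq:batch}
\end{align}
where the second line uses \eqref{eq:gain}.

\noindent\emph{The batch keeps skill $m$ exhausted:}
Number the epochs of phase $m$ by $\tau=1,\dots,\ell_m$. Consider the marked tasks of type $m$ that are present at its start or arrive during it. Let $c_0(\tau)$ count those that have arrived by $\tau$, and let $c_i(\tau)$ count those whose step $i$ has been allocated by $\tau$. By (a),
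\[
c_i(\tau)\ge\min\{c_{i-1}(\tau-1),\,c_i(\tau-1)+2B\}\qquad(1\le i<k).
\]
The increments of $c_0$ are at most $\lambda\le2B$. Induction on $i$ and $\tau$ therefore gives
\[
c_i(\tau)\ge\min\{c_0(\tau-i),\,2B(\tau-i)\}\qquad(0\le i<k,\ \tau\ge i).
\]

Suppose some $\tau>2k$ is not closed. By (b), $c_k(\tau)\ge c_{k-1}(\tau-1)$. As $c_k(\tau)\le B\tau<2B(\tau-k)$, we obtain
\[
c_k(\tau)\ge c_0(\tau-k)\ge H_m+\lambda a_0\tau-o(\ell_m).
\]
Skill $m$ also serves the last steps of type $m$ in classes less than $p$, so $c_k(\tau)\le(B-\lambda q)\tau+o(\ell_m)$. Since $\lambda(q+a_0)\le B$ and $\tau\le\ell_m$, these bounds give
\[
H_m\le\big(B-\lambda(q+a_0)\big)\ell_m+o(\ell_m).
\]
This contradicts \eqref{eq:batch} for large $\ell$ and proves the claim.

Thus on $\mathcal E$, \eqref{eq:batch} holds for all $m\ge D$, and $H_m\ge\zeta B\ell_m/2\to\infty$. The phases start at deterministic times, so $\limsup_t\EX Q(t)=\infty$. The tagging fails at $\alpha$.

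Finally, \eqref{eq:kappa} gives $\kappa=Kd$ for $\pi\equiv1$ and $\kappa=d$ for $\pi(k)=k$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:optimal}}

For a nonincreasing $f:[K]\to[0,1]$ define
\begin{align*}
\Phi_k(x;f)&=dx-(d-1)f(k)+d\sum_{i<k}(x-f(i))^+\\
&=\max_{1\le\ell\le k}\Big\{f(k)+d\sum_{i=k-\ell+1}^k(x-f(i))\Big\}.
\end{align*}
The two forms agree because $x-f(i)$ is nondecreasing in $i$. By the first form, $\Phi_k(x;f)$ is strictly increasing in $x$, nondecreasing in $k$, and nonincreasing in $f$. Also $\Phi_k(f(k);f)\le1\le\Phi_k(1;f)$.

By the second form and induction on $p$, $G_p(k)$ is the unique solution of
\begin{equation}
\label{eq:root}
\Phi_k(G_p(k);G_{p-1})=1,
\end{equation}
the function $G_p$ is nonincreasing, and $G_{p-1}\le G_p\le1$. In particular, $G_P(K)\ge G_1(K)=1/(Kd)>0$.

Take any tagging, and let $F_p(k)=\Pr(\pi(k)\le p)$ and $f_p=F_p/\kappa$. For $i\le k$,
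\[
\Pr(\pi(i)=\pi(k)=p)=\Pr(\pi(i)\ge p,\ \pi(k)\le p)\ge\big(F_p(k)-F_{p-1}(i)\big)^+.
\]
So \eqref{eq:kappa} gives $\Phi_k(f_p(k);f_{p-1})\le1$. If $f_{p-1}\le G_{p-1}$, then $\Phi_k(f_p(k);G_{p-1})\le1$, and \eqref{eq:root} gives $f_p\le G_p$. Starting from $f_0=0$, we obtain $1/\kappa=f_P(K)\le G_P(K)$.

For Threshold Lottery, monotonicity of the thresholds shows that $\pi$ takes values in $[P]$ and is nondecreasing. The event $\pi(k)<p$ is $X\le G_{p-1}(k)$. For $i\le k$, the event $\pi(i)=\pi(k)=p$ is $G_{p-1}(i)<X\le G_p(k)$. Hence each expression in \eqref{eq:kappa} is at most
\[
\frac{\Phi_k(G_p(k);G_{p-1})}{G_P(K)}=\frac1{G_P(K)}.
\]
Thm.~\ref{thm:exact} now gives both efficiency statements. For $k=1$, \eqref{eq:G} reads $1-G_p(1)=(1-1/d)(1-G_{p-1}(1))$, which gives the closed form. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:sqrt}}

Put $u_p=1-G_p\ge0$. Then $u_0=1$ and
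\begin{equation}
\label{eq:u}
u_p(k)=\max_{1\le\ell\le k}\frac1\ell\Big[\Big(1-\frac1d\Big)u_{p-1}(k)+\sum_{j=1}^{\ell-1}u_{p-1}(k-j)\Big].
\end{equation}
In the limit of the theorem, both $P$ and $K/P$ tend to infinity.

\noindent\emph{Lower bounds on $u_P(K)$:}
Fix $\ell\le K$ with $d\ell>1$. Let $J_1,J_2,\dots$ be i.i.d.\ on $\{0,\dots,\ell-1\}$ with weights proportional to $1-1/d,1,\dots,1$. Use this $\ell$ in \eqref{eq:u} whenever $k\ge\ell$, and use $u_p\ge0$ otherwise. Iterating gives
\begin{equation}
\label{eq:walk}
u_P(K)\ge\Big(1-\frac1{d\ell}\Big)^P\Pr(J_1+\dots+J_{P-1}\le K-\ell).
\end{equation}
For $\ell=\lceil K/P\rceil$ we have $P(\ell-1)\le K-1$, so the probability is $1$. This is the left inequality of \eqref{eq:bounds}, which is trivial when $d\ell=1$.

For the limit, fix $\epsilon\in(0,1)$ and take $\ell=\lfloor(2-\epsilon)K/P\rfloor=o(K)$. Since $\EX J_1\le\ell/2$, the sum in \eqref{eq:walk} has mean at most $(1-\epsilon/2)K$. Its variance is at most $P\ell^2=o(K^2)$. By Chebyshev's inequality the probability tends to $1$, so $\liminf u_P(K)\ge e^{-x^2/(2-\epsilon)}$. Let $\epsilon\to0$.

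\noindent\emph{Upper bounds on $u_P(K)$:}
For $\theta>0$ define
\[
\psi(\ell)=\frac1\ell\sum_{j=0}^{\ell-1}(1-e^{-\theta j}),\qquad
b=\inf_{\ell\ge1}\Big\{\frac1{d\ell}+\psi(\ell)\Big\}\le1.
\]
The function $\psi$ is nondecreasing. Induction in \eqref{eq:u} gives $u_p(k)\le e^{\theta k}(1-b)^p$, so
\[
u_P(K)\le e^{\theta K-Pb}.
\]

Take $m=\lceil8K/P\rceil$ and $\theta=1/(dm^2)$. For $\ell\le m$ we have $1/(d\ell)\ge1/(dm)$. For $\ell>m$, the inequality $1-e^{-z}\ge z/2$ on $[0,1]$ gives $\psi(\ell)\ge\psi(m+1)\ge\theta m/4$. Thus $b\ge1/(4dm)$, while $\theta K\le P/(8dm)$. This proves the right inequality of \eqref{eq:bounds}.

For the limit, take $m=\lceil2K/P\rceil\to\infty$ and $\theta=2/(dm^2)$, so that $\theta m\to0$. Uniformly for $\ell\le3m$, we have $\psi(\ell)\ge(1-o(1))\theta(\ell-1)/2$, and hence
\[
\frac1{d\ell}+\psi(\ell)\ge(1-o(1))\Big(\frac1{d\ell}+\frac\ell{dm^2}\Big)-\frac1{dm^2}\ge\frac{2-o(1)}{dm}.
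\]
For $\ell>3m$, we have $\psi(\ell)\ge\psi(3m)\ge(3-o(1))/(dm)$. Therefore $Pb\ge x^2-o(1)$, while $\theta K\to x^2/2$. So $\limsup u_P(K)\le e^{-x^2/2}$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:aware}}

Choose $\beta\in(1/d,1)$ and $\alpha'$ with $1-(1-\beta)^P<\alpha'<\alpha$. Choose an integer $w\ge2$ so large that $w/n<\beta$, where $n=1+d(w-1)$.

\noindent\emph{A hypergraph:}
Let $V$ be the set of $w$-subsets of $[n]$. An \emph{edge with core $i$} is a set of $d$ members of $V$ that all contain $i$ and whose remaining elements partition $[n]\setminus\{i\}$. Let $C_i=\{v\in V:i\in v\}$. Every edge meets every $C_i$, and the edges with core $i$ lie inside $C_i$. By symmetry, each member of $C_i$ lies in the same number $\Delta\ge1$ of edges with core $i$. Each member of $V$ thus lies in $w\Delta$ edges.

\noindent\emph{The system:}
Take $S$ skills with constant supply $B=S^{d+1}$. For each $d$-subset of skills, include a type that needs one hour of each. The tagging assigns a class distribution to each $d$-subset.

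Ramsey's theorem \cite{Ramsey} says that if the $d$-subsets of a sufficiently large set are colored with a fixed number of colors, then some $|V|$-subset has all its $d$-subsets of one color. Color the distributions by rounding them to a grid, and refine the grid slowly as $S\to\infty$. We obtain $|V|$ skills whose $d$-subsets all have distributions within $o(1)$ of a common distribution $\nu$, which may depend on $S$. Identify these skills with $V$.

Each edge type receives exactly $\lambda=\lfloor\alpha'B/(w\Delta)\rfloor$ tasks per epoch, and each other type receives exactly $S$. The other types bring at most $S^d=o(B)$ hours to a skill per epoch. So for large $S$ we have a crowd sequence of load at most $\alpha$.

There is a class $p$ such that, with $q=\nu_1+\dots+\nu_{p-1}$,
\begin{equation}
\label{eq:bigclass}
\alpha'\nu_p\ge\beta(1-\alpha'q).
\end{equation}
Otherwise $1-\alpha'(q+\nu_p)>(1-\beta)(1-\alpha'q)$ for every $p$. That would give $1-\alpha'>(1-\beta)^P$, contrary to the choice of $\alpha'$.

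Start with a large stock of class-$p$ tasks of each edge type, and no other tasks. Classes less than $p$ are then always allocated on arrival. Let $b_v(t)$ be the number of hours they leave at $v\in V$. Put $b=(1-\alpha'q)B$ and $e(t)=\max_v|b_v(t)-b|$. The $e(t)$ are i.i.d. Each $b_v(t)$ has mean $b+o(B)$ and variance at most $B$, so $\EX e(t)=o(B)$.

\noindent\emph{The contention rule:}
At epoch $t$, let $i\in[n]$ be congruent to $t$ modulo $n$. Begin class $p$ with $\lfloor\min_vb_v(t)/\Delta\rfloor$ steps of each edge with core $i$, or as many as are available. Continue arbitrarily.

Suppose every edge has at least $B$ waiting steps of class $p$. Then these first steps are all available and all fit, and they leave at most $2e(t)+\Delta$ hours of each skill in $C_i$. Every edge meets $C_i$, so at most $|V|(2e(t)+\Delta)$ further steps of edge types are allocated. The class-$p$ departures of a given edge are therefore at most
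\begin{equation}
\label{eq:depart}
\mathbf1\{\text{its core is }i\}\,\frac{b+e(t)}\Delta+|V|(2e(t)+\Delta).
\end{equation}
Summed over $n$ consecutive epochs, this has mean $b/\Delta+o(B)$. By \eqref{eq:bigclass}, the class-$p$ arrivals of the edge in those epochs have mean
\[
n\lambda(\nu_p+o(1))\ge\frac{n\beta}w\cdot\frac b\Delta-o(B).
\]

Since $n\beta/w>1$ and $b\ge(1-\alpha)B$, the arrival mean is the larger one for large $S$. By the strong law, cumulative arrivals minus the cumulative bound \eqref{eq:depart} tend to infinity almost surely for each edge. These finitely many processes thus have finite minima. If the initial stock is large enough, then with positive probability no edge ever has fewer than $B$ waiting steps of class $p$, and $Q(t)\to\infty$. The system is unstable. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:dynamic}}

Let $\rho\le\alpha<1$. We repeat the argument of Appendix~\ref{sec:stable} with $P=2$, a single trivial tag, and $\gamma=\alpha$. The rule for assigning classes was used there only to bound $|E_{j,v,\phi}|$.

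Consider a step allocated in a class at most $p$ during $T$. If it is allocated when due, its arrival epoch has at most $\sigma_p(\ell^+)$ possible values, as before. Otherwise $p=2$. The first step on its path that was not allocated when due was available at its due epoch, so it was refused in class $1$. One of its skills was then $1$-tight, which allows at most $Kd\,\sigma_1(\ell^+)$ arrival epochs. Hence
\[
|E_{j,v,\phi}|\le\sigma_p(\ell^+)+Kd\,\sigma_{p-1}(\ell^+).
\]
This is the earlier bound with $\kappa=1$. Lems.~\ref{lem:count}--\ref{lem:mgf} and the concluding argument now apply unchanged, so On-Time First sustains every $\alpha<1$. \hfill\IEEEQED

\end{document}
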